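# Two-Sided Pointwise Bounds for Regular States Interacting with the GOE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple an arbitrary finite set of regular states, with a real symmetric Hamiltonian, to the Gaussian Orthogonal Ensemble (GOE). We compare the exact average strength functions with those given by the generalized Pastur equation, at fixed energy and without smoothing. On the Pastur spectrum, excluding the unperturbed regular energies, their ratio lies between two universal multiples of an explicit factor $\Theta\ge1$. The constants do not depend on the state, the dimensions, the regular Hamiltonian or the couplings. In particular, the Pastur equation never overestimates a strength function by more than a fixed factor. We also obtain an upper bound outside the Pastur spectrum. A single regular state shows that $\Theta$ cannot be omitted, and that the Pastur equation need not become pointwise exact for large matrix dimension.

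## 1. Introduction

When a few states of known structure interact with many complicated ones, it is natural to model the latter by the GOE. De Pace, Molinari and Weidenmüller [1] derived a generalized form of the Pastur equation [2] for the average Green's function of such a system. The derivation keeps the leading order in the dimension $N$ of the GOE, and the number $M$ of regular states is taken to be small. The equation is then used at finite $N$ to resolve very fine structures. (i) A regular state outside the semicircle produces a narrow branch of the spectrum that contains just one level. (ii) A regular state inside the semicircle acquires a spreading width, which for weak coupling is smaller than the level spacing. (iii) A regular state near an end point deforms the spectrum and may split it. Convergence of smoothed level densities says nothing about such details.

We determine how far this use of the equation can be extended. For all $N$, all $M$ and all couplings, the exact average strength function of every state is bounded below by a universal multiple of the Pastur value. On the Pastur spectrum we find the ratio of the two up to universal constants. The only energies excluded are the finitely many unperturbed regular levels.

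Most earlier work concerns a fixed matrix plus a random matrix of the same size. The closest result is the Wegner-type estimate [3] of Aizenman, Peled, Schenker, Shamis and Sodin [4]. For any fixed matrix, it bounds the average level density by a constant times the height of the semicircle. Our upper bound contains that estimate and replaces the height of the semicircle by the local Pastur value, state by state. Pointwise asymptotics of the level density are known for the pure GOE (see, e.g., Ref. [5]), for Hermitian Wigner matrices with regular entries [6], and for deformations of the unitary ensemble [7], where a determinantal formula is available. For the deformed GOE, local statistics [8, 9] and eigenvector profiles [10, 11] are known as $N\to\infty$ under regularity assumptions on the fixed matrix. The recent local law of Ref. [12] treats general deformations on scales above the level spacing. Where they apply, these asymptotic results identify constants that we leave open. Pointwise lower bounds with model-dependent constants exist for the Anderson model [3, 13]. We know of no earlier pointwise lower bound for the GOE that is uniform in the deformation.

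Our proof follows the Green's function along a characteristic of the matrix Brownian motion. That method goes back to Ref. [2] and was developed in Refs. [11, 14]. Two additional steps are needed here. One is a stability estimate that holds for every spectrum, including end points, cusps and isolated levels. The other takes us from a distance of several level spacings to the real axis.

Section 2 defines the model and states the result. Section 3 reduces it to an estimate in the space of chaotic states, which is proved in Sections 4 and 5. Section 6 treats a single regular state and gives the limiting example. Section 7 summarizes, and the Appendix contains two technical steps.

## 2. Formulation of the Problem

The regular states span $P$-space, of dimension $M\ge0$. The chaotic states span $Q$-space, of dimension $N\ge1$. The Hamiltonian is

$$
H=\begin{pmatrix}H_0&V^T\\ V&A+W\end{pmatrix},\qquad
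\langle W_{ij}W_{kl}\rangle=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}. \tag{1}
$$

Here $H_0$ and $A$ are fixed real symmetric matrices, $V$ is a fixed real matrix, and $W$ is a GOE matrix. The model of Ref. [1] is the case $A=0$, in units where the radius $2\lambda$ of the semicircle is $2\sqrt N$. Angular brackets denote the ensemble average, and $\langle X;\mathcal E\rangle$ is the average of $X$ times the indicator of the event $\mathcal E$.

Throughout, $E$ is real and is not an eigenvalue of $H_0$. We study the matrix

$$
S(E)=\langle\delta(E-H)\rangle ,
$$

which is a smooth function of such $E$ (Section 3.1). The average strength function of a real vector $\psi$ is $\psi^TS(E)\psi$, and the average level density is $\operatorname{Tr}S(E)$.

Define

$$
B=A-E+V(E-H_0)^{-1}V^T,\qquad \Pi=\big(V(E-H_0)^{-1},\ 1\big). \tag{2}
$$

The matrix $\Pi$ maps the full space onto $Q$-space. The generalized Pastur equation replaces $W$ by a scalar self-energy $-\omega$, called $\lambda\sigma$ in Ref. [1], which satisfies

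$$
\omega+\operatorname{Tr}(\omega-B)^{-1}=0. \tag{3}
$$

There is a real root between any two consecutive poles, so at most one root has $\eta=\operatorname{Im}\omega>0$. The *Pastur spectrum* is the set of $E$ for which such a root exists. For $\operatorname{Im}w>0$ put

$$
\mathcal L(w,B)=-\frac1\pi\operatorname{Im}(w-B)^{-1}=\frac{\operatorname{Im}w}{\pi}\,|w-B|^{-2}.
$$

The Pastur prediction for $S(E)$ is

$$
S_{\rm P}(E)=\Pi^T\mathcal L(\omega,B)\,\Pi
$$

on the Pastur spectrum, and zero elsewhere. On the Pastur spectrum we also define

$$
\nu=\eta^2\big[1-\operatorname{Tr}(\omega-B)^{-2}\big],\qquad
\Theta=1+\frac{1}{|\nu|^{1/3}+(\operatorname{Re}\nu)^{1/4}}. \tag{4}
$$

We shall see that $\operatorname{Re}\nu>0$. For the pure GOE, $|\nu|=2\eta^3/\sqrt N$ is comparable to the number of levels that the semicircle law places between $E$ and the nearer end point.

Matrix inequalities are understood as inequalities of quadratic forms.

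**Theorem.** *There are absolute constants $c,C>0$ such that the following holds for every model (1) and every real $E$ that is not an eigenvalue of $H_0$.*

*(a) If $E$ lies in the Pastur spectrum, then*

$$
c\,\Theta\,S_{\rm P}(E)\ \le\ S(E)\ \le\ C\,\Theta\,S_{\rm P}(E). \tag{5}
$$

*(b) Whether or not $E$ lies in the Pastur spectrum,*

$$
c\,S_{\rm P}(E)\ \le\ S(E)\ \le\ C\,\Pi^T\mathcal L(w_*,B)\,\Pi, \tag{6}
$$

*where $w_*$ is the unique solution in the upper half plane of $w+\operatorname{Tr}(w-B)^{-1}=i/\operatorname{Im}w$.*

Consider the case $M=0$. The lower bound says that the free convolution of the spectrum of $A$ with the semicircle law [15] is dominated, as a measure, by a universal multiple of the average spectral distribution of $A+W$. For the upper bound, $a=\pi\operatorname{Tr}\mathcal L(w_*,B)$ satisfies $a\le\operatorname{Im}w_*$ and $a\le N/\operatorname{Im}w_*$. Hence (6) implies the estimate $\operatorname{Tr}S\le C\sqrt N$ of Ref. [4].

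Below, $c$, $C$ and the constants in $O(\cdot)$ are absolute unless they carry a subscript indicating dependence on a parameter. We write $f\asymp g$ for $cg\le f\le Cg$.

## 3. Average Green's Function

### 3.1 Reduction to $Q$-Space

Let $f_\tau$ be the probability density of $W_\tau=\sqrt\tau\,W$. For a complex symmetric matrix $\Xi$ with positive definite imaginary part,

$$
\Gamma_\tau(\Xi):=\big\langle(\Xi-W_\tau)^{-1}\big\rangle=\int (i-W)^{-1}f_\tau(W+\Xi-i)\,dW .
$$

The identity is a change of variables when $\Xi-i$ is real, and follows in general by analyticity. The last integral is an entire function of $\Xi$. With $\delta_\epsilon(x)=\epsilon/[\pi(x^2+\epsilon^2)]$, the limit

$$
D_\tau(B)=\lim_{\epsilon\downarrow0}\langle\delta_\epsilon(B+W_\tau)\rangle=-\frac1\pi\operatorname{Im}\Gamma_\tau(-B)
$$

therefore exists for every real symmetric $B$.

For a real unit vector $e$, the Schur complement formula gives $e^T(\Xi-W_\tau)^{-1}e=(\zeta-e^TW_\tau e)^{-1}$. Here $\operatorname{Im}\zeta>0$, and $\zeta$ is independent of $e^TW_\tau e$. Averaging over this one Gaussian variable, as in Ref. [3], yields

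$$
|e^T\Gamma_\tau(\Xi)e|\le\int_0^\infty e^{-\tau s^2}ds=\sqrt{\frac{\pi}{4\tau}},
\qquad
0\le\langle\delta_\epsilon(B+W_\tau)\rangle\le\frac1{\sqrt{4\pi\tau}}. \tag{7}
$$

Replace $E$ in (2) by $z$ with $\operatorname{Im}z>0$. Block inversion gives

$$
\langle(z-H)^{-1}\rangle=\big[(z-H_0)^{-1}\oplus0\big]+\Pi(z)^T\,\Gamma_1(-B(z))\,\Pi(z). \tag{8}
$$

The right-hand side continues analytically to $z=E$. Hence

$$
S(E)=\Pi^TD_1(B)\,\Pi. \tag{9}
$$

It remains to estimate $D_1(B)$. We can assume nothing about $B$, since $H_0$ and $V$ are arbitrary.

### 3.2 Pastur Equation at Complex Energy

Let $b_j$ be the eigenvalues of $B$. For $y=\operatorname{Im}w>0$ set

$$
r_j=\frac{y}{w-b_j},\qquad \nu(w)=\sum_j\big(|r_j|^2-r_j^2\big).
$$

Since $|r_j|\le1$ and $\bar r_j-r_j=2i|r_j|^2$, we have

$$
\nu(w)=2i\sum_j r_j^2\bar r_j,\qquad
\operatorname{Re}\nu(w)=2\sum_j|r_j|^4,\qquad
\Big|\sum_j r_j^3\Big|\le2|\nu(w)|. \tag{10}
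$$

The imaginary part of (3) reads $\sum_j|\omega-b_j|^{-2}=1$. Thus $\nu(\omega)$ is the quantity $\nu$ of Eq. (4).

Put $F(w)=w+\tau\operatorname{Tr}(w-B)^{-1}$. For every $\zeta$ in the upper half plane, the equation $F(w)=\zeta$ has exactly one solution $w(\zeta)$ in that half plane, and $w(\zeta)$ is analytic [2, 15]. Taking imaginary parts shows that $\tau\sum_j|w-b_j|^{-2}<1$. Therefore $\operatorname{Re}F'(w)>0$, and $\operatorname{Im}w(ih)$ increases with $h>0$.

Consequently, for each $K>0$ there is a unique $h>0$ with

$$
h\operatorname{Im}w(ih)=K\tau .
$$

For this $h$ we write $w_K=w(ih)$ and $\Lambda_K(B,\tau)=\mathcal L(w_K,B)$. When $K=\tau=1$, the point $w_K$ is $w_*$.

Each quadratic form of $\mathcal L(w(\zeta),B)$ is a positive harmonic function of $\zeta$. By Harnack's inequality its values at $ih$ and $ih'$ differ by at most the factor $\max(h/h',h'/h)$. Since $\operatorname{Im}w(ih)$ increases, this gives

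$$
\Lambda_K(B,\tau)\le\max(K/K',K'/K)\,\Lambda_{K'}(B,\tau). \tag{11}
$$

We also note the scaling laws

$$
D_\tau(B)=\tau^{-1/2}D_1(B/\sqrt\tau),\qquad
\Lambda_K(B,\tau)=\tau^{-1/2}\Lambda_K(B/\sqrt\tau,1). \tag{12}
$$

**Lemma 1.** *Let $\tau=1$, and suppose that (3) has a root $\omega$ with $\eta>0$. Then:*

*(a) $|\nu(w_K)|\ge c_0$ for all $K\ge1$, with an absolute constant $c_0>0$;*

*(b) $\Lambda_1(B,1)\asymp\Theta\,\mathcal L(\omega,B)$.*

*Proof.* Write $w=w_K$, $y=\operatorname{Im}w$ and $d=\omega-w$. Put $p_j=(\omega-b_j)^{-1}$ and $q_j=(w-b_j)^{-1}$. The imaginary parts of the two equations give

$$
\sum|p_j|^2=1,\qquad \sum|q_j|^2=1-\frac hy=1-\frac K{y^2}.
$$

Subtracting $F(\omega)=F(\bar\omega)=0$ from $F(w)=ih$ gives

$$
(w-\omega)\Big(1-\sum p_jq_j\Big)=ih=(w-\bar\omega)\Big(1-\sum\bar p_jq_j\Big). \tag{13}
$$

Consequently

$$
\sum|\bar p_j-q_j|^2=\frac{2h(y-\eta)}{|d|^2}-\frac hy,\qquad
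\sum|p_j-q_j|^2=\frac{2h(y+\eta)}{|w-\bar\omega|^2}-\frac hy\le\frac hy. \tag{14}
$$

The first sum is nonnegative, so $y>\eta$ and $|d|\le\sqrt2\,y$.

(a) If $|dq_j|>1/2$ for some $j$, then (10) gives $\operatorname{Re}\nu(w)\ge c$. Otherwise we expand $p_j=q_j/(1+dq_j)$ and use (10):

$$
\frac K{y^2}=\sum\big(|p_j|^2-|q_j|^2\big)
=-2\operatorname{Re}\Big(d\sum q_j|q_j|^2\Big)+O\Big(y^2\sum|q_j|^4\Big)
=O\Big(\frac{|\nu(w)|}{y^2}\Big).
$$

(b) Take $K=1$. From $|q_j|\le1/y$ and (14) we get $|p_j|\le2/y$. The ratios $p_j/q_j=1-dp_j$ and $q_j/p_j=1+dq_j$ are then both bounded. Thus $|p_j|\asymp|q_j|$, and

$$
\Lambda_1(B,1)\asymp(y/\eta)\,\mathcal L(\omega,B).
$$

Let $I_3=\sum p_j|p_j|^2$, $I_4=\sum|p_j|^4$ and $\theta=|I_3|^{1/3}+I_4^{1/4}$. By (10), $\eta\Theta\asymp\eta+1/\theta$. We must show that $y\asymp\eta+1/\theta$.

Expand $q_j=p_j/(1-dp_j)$, where $|1-dp_j|\asymp1$. This gives

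$$
y^{-2}=\sum\big(|p_j|^2-|q_j|^2\big)\le C\big(y|I_3|+y^2I_4\big),
$$

so $y\theta\ge c$. Together with $y>\eta$, this is the required lower bound on $y$.

For the upper bound we may assume $y\ge2\eta$, so that $|d|\ge y/2$. Since $p_j-q_j=-dp_jq_j$, Eq. (14) gives $I_4\le Cy^{-4}$. By (13), the quantity

$$
1-\sum\bar p_jq_j=-d\sum|p_j|^2q_j
$$

has modulus at most $y^{-2}$. Hence $|I_3|\le2y^{-3}+CyI_4\le Cy^{-3}$, and $y\theta\le C$. ∎

By (9), (11) and Lemma 1, the Theorem follows from the next statement.

**Proposition.** *There is an absolute constant $K\ge1$ such that $D_1(B)\le C\Lambda_K(B,1)$ for every real symmetric $B$. If $|\nu(w_K)|\ge c_0$, then also $D_1(B)\ge c\Lambda_K(B,1)$.*

## 4. Flow of the Green's Function

### 4.1 Basic Equations

Fix $B$, a real vector $v\ne0$, and a large $K$. Let $W_t$, $0\le t\le1$, be the symmetric matrix Brownian motion with $W_1=W$, and put $B_t=B+W_t$.

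We describe an Itô process by its drift and its *variance rate*. The latter is the time derivative of the quadratic variation, summed over real components. For a complex symmetric matrix $X$ we have $dW\,X\,dW=(\operatorname{Tr}X+X)\,dt$, and $\operatorname{Tr}(X\,dW)$ has variance rate $2\operatorname{Tr}X\bar X$.

Let $w_K$ and $h$ belong to $(B,\tau=1)$, and define

$$
g=\operatorname{Tr}(w_K-B)^{-1},\quad a=-\operatorname{Im}g,\quad z_t=w_K+tg,\quad y_t=\operatorname{Im}z_t .
$$

This straight line ends at $z_1=ih$. Along it, $y_t=h+(1-t)a$ decreases from $K/h$ to $h$. We introduce

$$
u=\int_0^t\frac{ds}{y_s^2}\in\Big[0,\frac1K\Big],\qquad
\kappa_t=\frac{hy_t}{1-t}=\frac1{1/K-u}\ge K .
$$

The quantities we follow are

$$
R=y_t(z_t-B_t)^{-1},\qquad Y=\operatorname{Tr}R-y_tg,\qquad n=\operatorname{Tr}R\bar R,
$$

$$
\nu=n-\operatorname{Tr}R^2,\qquad m=v^T\mathcal L(z_t,B_t)v=\frac{|Rv|^2}{\pi y_t}.
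$$

In this section and the next, $\nu$ denotes this process. Initially $Y_0=0$, $\nu_0=\nu(w_K)$ and $m_0=v^T\Lambda_K(B,1)v$. Since $\operatorname{Im}\operatorname{Tr}R=-n$,

$$
ay_t=n+\operatorname{Im}Y. \tag{15}
$$

The increments $d\widetilde W=dW/y_t$ are those of a matrix Brownian motion in the time $u$. Itô's formula gives

$$
dR=R\,d\widetilde W R+\big(YR^2+R^3-ay_tR\big)\,du. \tag{16}
$$

Hence

$$
\begin{aligned}
dY&=\operatorname{Tr}(R^2d\widetilde W)+\big[-\nu Y-Y\operatorname{Im}Y+\operatorname{Tr}R^3\big]du,\\
d\operatorname{Tr}R^2&=2\operatorname{Tr}(R^3d\widetilde W)+\big[(\operatorname{Tr}R^2)^2-2ay_t\operatorname{Tr}R^2+2Y\operatorname{Tr}R^3+3\operatorname{Tr}R^4\big]du,\\
dn&=2\operatorname{Re}\operatorname{Tr}(R^2\bar R\,d\widetilde W)\\
&\quad+\big[n^2-2ay_tn+2\operatorname{Re}(Y\operatorname{Tr}R^2\bar R+\operatorname{Tr}R^3\bar R)+\operatorname{Tr}R^2\bar R^2\big]du .
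\end{aligned}
\tag{17}
$$

By (10), every trace of degree three or more in $R,\bar R$ is $O(|\nu|)$. Subtract the second line from the third and use (15). The drift of $\nu$ is then

$$
-\nu^2+O\big((1+|Y|)|\nu|\big).
$$

Both $\nu$ and $Y$ have variance rate $O(|\nu|)$.

Next apply (16) to $v^TRv/y_t$. The last term cancels against the derivative of $1/y_t$. Since $|v^TR^jv|\le|Rv|^2$ for $j=2,3$, the process $\log m$ has drift $O(1+|Y|)$ and variance rate $O(1)$.

### 4.2 Stability

The value of $\nu$ may be arbitrarily large or small. We therefore use the variables

$$
\mu=\frac1{1+\nu},\qquad Z=\mu Y .
$$

Since $\operatorname{Re}\nu\ge0$, we have $\operatorname{Re}\mu\ge0$, $|\mu|\le1$ and $|\mu\nu|\le1$. Itô's formula and the identity $\mu\nu=1-\mu$ give

$$
\begin{array}{c|c|c}
&\text{drift}&\text{variance rate}\\ \hline
\mu&1+O(|\mu|+|Z|)&O(|\mu|^3)\\
Z&O(1+|Z|+|Z|^2/|\mu|)&O\big(|\mu|(1+|Z|^2)\big)
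\end{array}
\tag{18}
$$

In the second row, the term $-\mu\nu Y$ from $\mu\,dY$ and the term $Y$ from $Y\,d\mu$ add up to $Z$. The cross variation contributes $O(|\mu|)$.

Put $\ell=|\mu_0|+\min(u,1/2K)$, so that $\ell\le3/2$. Define the vector with five real components

$$
X=\Big(\frac{\mu-\mu_0-u}{\ell},\ \frac Z{\ell^{3/4}},\ \log\frac m{m_0}\Big).
$$

We have $\ell/\sqrt2\le|\mu_0+u|\le2\ell$. As long as $|X|\le1/2$, it follows that

$$
\ell/5\le|\mu|\le3\ell,\qquad |Z|\le\ell^{3/4},\qquad |Y|\le5\ell^{-1/4},\qquad m\asymp m_0. \tag{19}
$$

We need a stopping rule that is particularly unlikely to act just before the final time. The following lemma is proved in the Appendix.

**Lemma 2.** *Let $0<\alpha,\varepsilon\le1$. Let $\xi_s$, $0\le s\le1$, be a continuous Itô process with at most five real components and $\xi_0=0$. Suppose that until $|\xi|$ reaches $\alpha$, it is well defined, and its drift and variance rate are at most $\varepsilon$ in modulus. Then there is a stopping time $T\le1$, determined by the path of $\xi$, such that $|\xi|<\alpha$ on $[0,T]$ and*

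$$
\big\langle(1-T)^{-1};\,T<1\big\rangle\le C_\alpha\varepsilon^4 .
$$

**Lemma 3.** *Let $0<\alpha\le1/4$ and let $K$ be large. There is a stopping time $T_1\le1$ such that $|X|\le2\alpha$ for $t\le T_1$ and*

$$
\big\langle\kappa_{T_1}/K;\ T_1<1\big\rangle\le C_\alpha K^{-1/4}. \tag{20}
$$

*Proof.* While $|X|\le1/2$, Eqs. (18) and (19) show that $X$ has drift and variance rate $O(\ell^{-3/4})$, apart from the drift caused by the increase of $\ell$. That extra drift can only decrease $|X|^2$, and it vanishes for $u>1/2K$.

On $u\le1/2K$ we stop when $|X|=\alpha$. Here $\ell\ge u$, so the stopped process satisfies

$$
\langle|X|^2\rangle\le C\int_0^{1/2K}u^{-3/4}du\le CK^{-1/4}.
$$

The probability of stopping is thus at most $C_\alpha K^{-1/4}$. On this interval $\kappa_t/K\le2$.

If we have not stopped by $u=1/2K$, we apply Lemma 2 to the subsequent increment of $X$, in the time $s=2Ku-1$. Since $\ell\ge1/2K$, we may take $\varepsilon=CK^{-1/4}$. On this interval $\kappa_t/K=2/(1-s)$, and (20) follows. ∎

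### 4.3 Restarting the Flow

At time $t$ we face the original problem again, with matrix $B_t$ and variance $1-t$. We compare its Pastur value with the initial one.

**Lemma 4.** *Let $K$ be large, $t<1$ and $|X_t|\le1/2$. Then*

$$
v^T\Lambda_K(B_t,1-t)\,v\le C\,(\kappa_t/K)\,m_0,
$$

*where $C$ does not depend on $K$.*

*Proof.* Write $\tau=1-t$, $y=y_t$ and $\kappa=\kappa_t$, and let $F$ belong to $(B_t,\tau)$. We have $z_t-ih=-\tau g$, and (15) gives $y^2/\tau=\kappa+n+\operatorname{Im}Y$. For $|\zeta|\le1/2$, expansion and (10) yield

$$
\begin{aligned}
\frac y\tau\big[F(z_t+y\zeta)-ih\big]
&=-yg+\frac{y^2}{\tau}\zeta+\operatorname{Tr}\frac R{1+\zeta R}\\
&=Y+(\kappa+\nu+\operatorname{Im}Y)\zeta+O(|\nu||\zeta|^2).
\end{aligned}
$$

The number $|\kappa+\nu|$ is at least as large as each of $K$, $|\nu|$ and $|1+\nu|$. By (19),

$$
|Y|\le C|1+\nu|^{1/4}\le CK^{-3/4}|\kappa+\nu| .
$$

Choose a circle about $\zeta=0$ whose radius is a sufficiently small absolute constant. For large $K$, the term $(\kappa+\nu)\zeta$ dominates on that circle. By Rouché's theorem there is a point $w$ with $F(w)=ih$ and $|w-z_t|\le y/2$.

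Thus $\Lambda_{K'}(B_t,\tau)=\mathcal L(w,B_t)\le C\mathcal L(z_t,B_t)$, where $K'=h\operatorname{Im}w/\tau$ lies in $[\kappa/2,2\kappa]$. Now use (11) and $m_t\asymp m_0$. ∎

## 5. Passage to the Real Axis

Put $c_1=c_0/(1+c_0)$ and fix $\alpha=c_1/16$ in Lemma 3. We shall choose $K$ large, and then $\gamma\le1/2$ small in terms of $K$. Define

$$
\tau_0=\gamma h^2/K,\qquad t_0=1-\tau_0,\qquad x_t=\operatorname{Re}z_t=-(1-t)\operatorname{Re}g .
$$

Since $h^2\le K$ and $a\le K/h$, we have $t_0>0$. For $t\ge t_0$,

$$
h\le y_t\le2h,\qquad u\ge\frac1{2K},\qquad \frac{\kappa_t}K\le\frac2\gamma\,\frac{\tau_0}{1-t}. \tag{21}
$$

In Sections 5.1 and 5.2 we condition on the history up to $t_0$ and assume $T_1>t_0$.

### 5.1 Nearby and Distant Levels

At time $t_0$, Eqs. (15), (19) and (21) give $|Y|\le CK^{1/4}$ and $n\le CK$. Let $J$ be the span of those eigenvectors of $B_{t_0}$ whose eigenvalues lie within $C_1Kh$ of $x_{t_0}$. Here $C_1\ge2$ is an absolute constant. Each such eigenvalue contributes at least $c_K$ to $n$, so

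$$
k:=\dim J\le C_K .
$$

For a suitable choice of $C_1$,

$$
|\nu_0|\ge c_0\quad\Longrightarrow\quad k\ge1. \tag{22}
$$

Indeed, the hypothesis gives $|1-\mu_0|\ge c_1$, while $|\mu_{t_0}-\mu_0|\le4\alpha+1/K\le c_1/2$. At time $t_0$, Eq. (10) therefore yields

$$
c_1/2\le|1-\mu|\le|\nu|\le2n\|R\|.
$$

Hence $\|R\|\ge c/K$, so some eigenvalue lies within $CKh$ of $x_{t_0}$.

Write $v=v_J+v_\perp$, and let $B_t^\perp$ be the compression of $B_t$ to the fixed subspace $J^\perp$. We follow these distant levels at *real* energy, using

$$
\hat R=\sqrt{\tau_0}\,(x_t-B_t^\perp)^{-1},\qquad
\Delta=\operatorname{Tr}\hat R-\sqrt{\tau_0}\operatorname{Re}g .
$$

If $J^\perp=0$, the terms containing $\hat R$ are absent.

At time $t_0$ every distant level $b$ has $|x_t-b|\ge y_t$. Thus

$$
\operatorname{Tr}\hat R^2\le2\tau_0n/h^2\le C\gamma .
$$

For such a level we also have

$$
\Big|\frac1{x_t-b}-\operatorname{Re}\frac1{z_t-b}\Big|\le\frac{y_t}{|z_t-b|^2}.
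$$

Each nearby level has $|z_t-b|^{-1}\le1/h$. It follows that

$$
|\Delta_{t_0}|\le\sqrt{\tau_0}\,(n+k+|Y|)/h\le C_K\sqrt\gamma\le1
$$

for small $\gamma$.

In the time $s=(t-t_0)/\tau_0$, with a matrix Brownian motion $\hat W$ on $J^\perp$, Itô's formula gives

$$
\begin{aligned}
d\hat R&=\hat R\,d\hat W\hat R+(\Delta\hat R^2+\hat R^3)\,ds,\\
d(\hat R^2)&=\hat R^2d\hat W\hat R+\hat R\,d\hat W\hat R^2+\big(2\Delta\hat R^3+3\hat R^4+\hat R^2\operatorname{Tr}\hat R^2\big)ds .
\end{aligned}
$$

Let $\xi$ be the increment since $t_0$ of

$$
\big(\Delta,\ \log\operatorname{Tr}\hat R^2,\ \log|\hat Rv_\perp|^2\big).
$$

We omit a logarithm if its argument vanishes identically. While $|\xi|\le1$, we have $\|\hat R\|^2\le\operatorname{Tr}\hat R^2\le C\gamma$ and $|\Delta|\le2$. In particular, the inverse defining $\hat R$ exists. The two equations then show that $\xi$ has drift and variance rate $O(\sqrt\gamma)$.

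Apply Lemma 2 with threshold $1$ and $\varepsilon=C\sqrt\gamma$, and use (21). We obtain a stopping time $T_2\in[t_0,1]$ with

$$
\big\langle\kappa_{T_2}/K;\ T_2<1\big\rangle\le C\gamma. \tag{23}
$$

Given the history up to $t_0$, this time depends only on the noise in the block $J^\perp$.

On the event $T_2=1$ we have, at time $t=1$,

$$
\operatorname{Tr}\hat R^2\le1,\qquad|\Delta|\le2,\qquad
c_{K,\gamma}\,m_0\le\frac{|v_J|^2+|\hat Rv_\perp|^2}{\sqrt{\tau_0}}\le C_{K,\gamma}\,m_0. \tag{24}
$$

To see the last relation, decompose $m_{t_0}\asymp m_0$ in the eigenbasis of $B_{t_0}$. Up to factors depending on $K$, the nearby levels contribute $|v_J|^2/h$ and the distant ones $(h/\tau_0)|\hat Rv_\perp|^2$. After $t_0$, the quantity $|\hat Rv_\perp|^2$ changes by at most a factor $e$.

### 5.2 Average over the Nearby Levels

With respect to $J^\perp\oplus J$,

$$
B_1=\begin{pmatrix}B_1^\perp&\sqrt{\tau_0}\,U\\ \sqrt{\tau_0}\,U^T&B_{t_0}^J+\sqrt{\tau_0}\,W'\end{pmatrix}.
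$$

By orthogonal invariance, $U$ has independent standard Gaussian entries and $W'$ is a GOE matrix of dimension $k$. They are independent of each other and of the noise in the block $J^\perp$. We condition on that noise and assume $T_2=1$.

This matrix again has the form (1), with the distant levels as $P$-space. By (8), the average of $v^T\delta_\epsilon(B_1)v$ over $W'$ tends to $\varphi^TD_{\tau_0}(\Sigma)\varphi$, where

$$
\varphi=v_J+U^T\hat Rv_\perp,\qquad \Sigma=B^J_{t_0}+\sqrt{\tau_0}\,U^T\hat RU .
$$

The limit is zero if $k=0$. By (7), (8) and $\|\hat R\|\le1$, the average over $W'$ is at most $C\tau_0^{-1/2}(1+\|U\|)^2|v|^2$ for all $\epsilon$. The limit may therefore be interchanged with all remaining averages.

We claim that for $k\ge1$,

$$
c_{K,\gamma}\,m_0\le\big\langle\varphi^TD_{\tau_0}(\Sigma)\varphi\big\rangle_U\le C_{K,\gamma}\,m_0. \tag{25}
$$

We have $\langle|\varphi|^2\rangle_U=|v_J|^2+k|\hat Rv_\perp|^2$. The upper bound thus follows from (7) and (24).

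For the lower bound, write

$$
\Sigma=(B^J_{t_0}-x_{t_0})+\sqrt{\tau_0}\,\Delta+\sqrt{\tau_0}\,\big(U^T\hat RU-\operatorname{Tr}\hat R\big).
$$

The first term has norm at most $C_1Kh$. Each entry of the last bracket has mean zero and variance at most $2\operatorname{Tr}\hat R^2$. Hence $\langle\operatorname{Tr}\Sigma^2\rangle_U\le L\tau_0$, with $L$ depending only on $K$ and $\gamma$.

The event $\operatorname{Tr}\Sigma^2>12L\tau_0$ has probability at most $1/12$. Since $\varphi$ is Gaussian, $\langle|\varphi|^4\rangle_U\le3\langle|\varphi|^2\rangle_U^2$. By the Schwarz inequality, this event carries at most half of $\langle|\varphi|^2\rangle_U$.

On its complement we use the elementary inequality

$$
f_{\tau_0}(W-\Sigma)\ge2^{-k(k+1)/4}\,e^{-\operatorname{Tr}\Sigma^2/2\tau_0}\,f_{\tau_0/2}(W).
$$

It gives $D_{\tau_0}(\Sigma)\ge c_{K,\gamma}D_{\tau_0/2}(0)$. By orthogonal invariance and scaling, $D_{\tau_0/2}(0)=c_k\tau_0^{-1/2}$ times the unit matrix. Here $c_k>0$, because the joint eigenvalue density of the GOE gives a positive level density at zero. Since $k\le C_K$, Eq. (24) now yields the lower bound in (25).

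### 5.3 Lower Bound

We return to unconditional averages, and set $T_2=1$ on the event $T_1\le t_0$. Let

$$
\mathcal E=\{T_1>t_0,\ T_2=1\}.
$$

Since $\kappa_t\ge K$, Eqs. (20) and (23) show that $\mathcal E$ has probability at least $1/2$ for large $K$ and small $\gamma$. If $|\nu_0|\ge c_0$, then (22) and (25) give

$$
v^TD_1(B)v\ge\lim_{\epsilon\downarrow0}\big\langle v^T\delta_\epsilon(B_1)v;\ \mathcal E\big\rangle\ge c_{K,\gamma}\,m_0 .
$$

This is the lower bound of the Proposition.

### 5.4 Upper Bound

For the upper bound we must also control the stopped paths. Fix $N$, and let $C_*$ be the least constant such that $D_1(B)\le C_*\Lambda_K(B,1)$ for all real symmetric $B$ of dimension $N$. We show in the Appendix that $C_*<\infty$. By (12), the same constant serves for every variance $\tau$.

Let $T=\min(T_1,T_2)$. The event $T=1$ is contained in $\mathcal E$. By Section 5.2, it contributes at most $C_{K,\gamma}m_0$ to $v^TD_1(B)v$.

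On the event $T<1$ we use the strong Markov property. Equations (20) and (23), together with $1-t\ge h^2/\kappa_t$, show that $\langle(1-T)^{-1/2};T<1\rangle$ is finite. By (7), dominated convergence applies, and

$$
\lim_{\epsilon\downarrow0}\big\langle v^T\delta_\epsilon(B_1)v;\ T<1\big\rangle
=\big\langle v^TD_{1-T}(B_T)v;\ T<1\big\rangle .
$$

By the definition of $C_*$, Lemma 4, and Eqs. (20) and (23), the right-hand side is at most

$$
C\,C_*m_0\,\langle\kappa_T/K;\ T<1\rangle\le C\,(K^{-1/4}+\gamma)\,C_*m_0 .
$$

The constant $C$ is independent of $K$ and $\gamma$. We now fix $K$, and then $\gamma$, so that all earlier requirements hold and $C(K^{-1/4}+\gamma)\le1/2$. Both are absolute constants. Thus

$$
v^TD_1(B)v\le\big(C_{K,\gamma}+\tfrac12C_*\big)\,v^T\Lambda_K(B,1)v .
$$

Taking the supremum over $B$ and $v$ gives $C_*\le2C_{K,\gamma}$, independently of $N$. This proves the Proposition, and with it the Theorem. ∎

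## 6. One-Dimensional $P$-Space

We return to the model of Ref. [1], with $A=0$ and a single regular state at $E_0$. We rotate the coupling vector into the first direction of $Q$-space and call its length $V>0$. Then

$$
B=\operatorname{diag}(b,-E,\dots,-E),\qquad b=-E+\frac{V^2}{E-E_0}.
$$

By (9), the ratio of the exact strength function of the regular state to its Pastur value is $D_1(B)_{11}/\mathcal L(\omega,B)_{11}$.

### 6.1 Non-overlapping Spectra

This case limits possible improvements of the Theorem. The calculation rests on the known Gaussian fluctuations of an isolated level; see, e.g., Ref. [16].

Take $E=x\sqrt N$ with fixed $|x|>2$. Let $\sigma_0$ be the root of $\sigma_0+1/\sigma_0=x$ with $|\sigma_0|<1$, and put $s=(1-\sigma_0^2)^{-1/2}$. Fix $|\beta|<2$ and choose $E_0$ so that

$$
b=-\sqrt N\sigma_0+\beta s .
$$

For fixed $V$ and large $N$, the energy $E_0$ lies outside the semicircle.

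By the Schur complement formula, $D_1(B)_{11}$ is the probability density at zero of

$$
b+W_{11}+\chi^T(E-W'')^{-1}\chi .
$$

Here $\chi$ is a standard Gaussian vector and $W''$ is a GOE matrix, both of dimension $N-1$. We use the following standard facts [17], all with convergence in probability:

$$
\frac{\|W''\|}{\sqrt N}\to2,\qquad
\operatorname{Tr}(E-W'')^{-1}-\sqrt N\sigma_0\to0,\qquad
\operatorname{Tr}(E-W'')^{-2}\to s^2-1 .
$$

By the central limit theorem for the quadratic form in $\chi$, the sum tends in law to a Gaussian with mean $\beta s$ and variance $2s^2$. The densities converge as well, because $W_{11}$ is an independent Gaussian summand. Hence

$$
D_1(B)_{11}\to\frac{e^{-\beta^2/4}}{s\sqrt{4\pi}}.
$$

With $\omega=-\sqrt N\sigma_0+s\zeta$, Eq. (3) becomes $\zeta+(\zeta-\beta)^{-1}=o(1)$, locally uniformly in $\zeta$. Its root in the upper half plane tends to $\beta/2+i\sqrt{1-\beta^2/4}$. Thus $\mathcal L(\omega,B)_{11}\to\sqrt{4-\beta^2}/(2\pi s)$, and for the regular state

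$$
\frac{S(E)_{00}}{S_{\rm P}(E)_{00}}\ \longrightarrow\ \frac{\sqrt\pi\,e^{-\beta^2/4}}{\sqrt{4-\beta^2}}. \tag{26}
$$

At $\beta^2=2$ the limit is $\sqrt{\pi/2e}=0.760\ldots$. The bound $S\ge cS_{\rm P}$ therefore fails for any larger $c$, however large $N$ is. The limit diverges as $|\beta|\to2$, so the factor $\Theta$ cannot be dropped from the upper bound in (5).

### 6.2 Overlapping Spectra

Inside the semicircle, the factor $\Theta$ matters only close to the end points. The argument works for any number of regular states.

**Corollary.** *Let $A=0$ and $\operatorname{rank}V\le M'$, where $M'\ge1$. Suppose that $|E|<2\sqrt N$ is not an eigenvalue of $H_0$ and that*

$$
N\big(1-E^2/4N\big)^{3/2}\ge70\,M' .
$$

*Then $E$ lies in the Pastur spectrum, and $cS_{\rm P}(E)\le S(E)\le CS_{\rm P}(E)$.*

*Proof.* Put $\eta_0=\sqrt{N-E^2/4}$, $w_0=E/2+i\eta_0$ and $w=\omega+E$. The hypothesis reads $\eta_0^3\ge70M'\sqrt N$. At most $M'$ eigenvalues of $B$ differ from $-E$. The left-hand side of (3) therefore differs from

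$$
w-E+\frac Nw=\frac{(w-w_0)(w-\bar w_0)}w
$$

by at most $2M'/\operatorname{Im}w$. On the circle $|w-w_0|=\eta_0/2$, the displayed function has modulus at least $\eta_0^2/(2\sqrt N)$, which exceeds $4M'/\eta_0$. Rouché's theorem gives a root with $\eta\ge\eta_0/2$ and $|w|\le\frac32\sqrt N$. By (10),

$$
|\nu|\ge\frac{2N\eta^3}{|w|^3}-4M'\ge\frac{2\eta_0^3}{27\sqrt N}-4M'\ge1 .
$$

Hence $\Theta\le2$, and (5) applies. ∎

For a single doorway state, the line shape of Ref. [1] is

$$
-\frac1\pi\operatorname{Im}\Big[E-E_0-\frac{V^2}{E+\omega}\Big]^{-1}.
$$

By the Corollary it is correct up to universal factors at all $E\ne E_0$ in the semicircle, except within a relative distance of order $N^{-2/3}$ of the end points. This holds for every $E_0$ and every coupling strength.

## 7. Summary and Conclusions

We have compared the generalized Pastur equation with the exact ensemble average for an arbitrary real symmetric system coupled to the GOE. Excluding the unperturbed regular energies, a fixed fraction of the Pastur strength function is always a lower bound for the exact one. On the Pastur spectrum, the ratio of the two is comparable to a single factor $\Theta$. That factor is the same for all states and is computed from the Pastur solution itself. None of this requires large $N$, small $M$, weak coupling or a smooth unperturbed spectrum.

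An isolated regular state shows where these statements end. Its exact line shape is asymptotically Gaussian, while the Pastur equation gives a semicircle. The best constant in $S\ge cS_{\rm P}$ is therefore positive but at most $\sqrt{\pi/2e}$. Our proof does not determine its value.

## Appendix

*Proof of Lemma 2.* Let $s_j=1-2^{-j}$ for $j\ge0$. On the interval $[s_j,s_{j+1}]$ we stop as soon as

$$
|\xi_s-\xi_{s_j}|=\frac{\alpha}{10}\,2^{-j/4}.
$$

If this never happens, we put $T=1$. Since $\sum_j2^{-j/4}<7$, we have $|\xi|\le0.7\alpha$ on $[0,T]$.

By the Burkholder–Davis–Gundy inequality, the largest increment of the stopped process on the $j$th interval has eighth moment at most $C(\varepsilon2^{-j})^4$. The probability of stopping on that interval is therefore at most $C_\alpha\varepsilon^42^{-2j}$. On that event $(1-T)^{-1}\le2^{j+1}$. Summation over $j$ proves the lemma. ∎

*Finiteness of $C_*$.* Fix $N$ and $K$, and let $\tau=1$. We have $\operatorname{Im}w_K\ge\sqrt K\ge h$ and $|w_K-ih|\le N/\operatorname{Im}w_K$. Thus $w_K$ stays in a compact subset of the upper half plane as $B$ varies, and

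$$
\Lambda_K(B,1)\ge c_{N,K}\,(1+B^2)^{-1}.
$$

Next, $B^2\le2W^2+2(B+W)^2$ and $x^2\delta_\epsilon(x)\le\epsilon/\pi$. Hence

$$
\operatorname{Tr}\big[(1+B^2)\delta_\epsilon(B+W)\big]\le(1+2\operatorname{Tr}W^2)\operatorname{Tr}\delta_\epsilon(B+W)+2N\epsilon/\pi .
$$

The Gaussian densities satisfy $(1+2\operatorname{Tr}W^2)f_1(W)\le C_Nf_2(W)$. Averaging and using (7) gives $\operatorname{Tr}[(1+B^2)D_1(B)]\le C_N$. Since $D_1(B)\ge0$, it follows that $D_1(B)\le C_N(1+B^2)^{-1}$. Therefore $C_*<\infty$. ∎
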